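# Exact Sample Complexity and Phase Structure of Weak-Signal Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax sample complexity of latent-variable models whose likelihood ratio has an expansion in a small signal strength $\beta$. Balanov, Bendory and Edidin obtained its order on generic parameter classes, assuming that different orders of the expansion cannot cancel. We remove both restrictions and identify the leading constant at high confidence. For analytic models, we show that the joint limit of small $\beta$ and small accuracy $\varepsilon$ splits into finitely many phases. In each phase, recovery with error probability $\delta\to0$ is either impossible or requires $(C+o(1))\beta^{-2a}\varepsilon^{-2b}\log(1/\delta)$ samples. The exponents are rational and are computed along pairs of parameters that move with $\beta$. We then classify all exponent laws that can occur; they include fractional powers, arbitrarily many phases, and jumps. Maximum likelihood and a single moment estimator attain the optimal order at all accuracies simultaneously. Finally, we apply the theory to mean-squared error and to worst-case orbit recovery under compact abelian groups.

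## 1 Introduction

Mixture models, multi-reference alignment and cryo-electron microscopy share a statistical difficulty. Each observation depends on the unknown parameter through a hidden variable and carries very little signal. As the signal strength $\beta$ tends to zero, all parameters induce nearly the same law, and recovery requires pooling many observations. Under Gaussian noise, the number required is tied to the first moment that identifies the parameter [2, 3, 4].

Balanov, Bendory and Edidin [1] extended this principle to general observation models. They expand the likelihood ratio in powers of $\beta$. Let $r_{\rm glob}$ and $r_{\rm loc}$ be the first orders at which the coefficients identify a generic parameter globally and infinitesimally. For accuracy $\varepsilon$ and confidence $1-\delta$, their main theorems give

$$n^\star(\varepsilon,\delta;\beta)\asymp\max\{\beta^{-2r_{\rm glob}},\ \beta^{-2r_{\rm loc}}\varepsilon^{-2}\}\log(1/\delta).\tag{1.1}$$

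This law applies to classes of generic, regular parameters that contain suitable hard pairs. It also assumes that coefficients of different orders are linearly independent, and [1, Example 2.10] shows that it can fail otherwise. We address the question that remains:

> What is the sample complexity without genericity or independence, and which laws can occur?

There are two obstacles. First, when orders cancel, the hardest pairs of parameters depend on $\beta$, so no fixed pair reveals the rate. Second, near non-generic parameters the moment map need not have a Lipschitz inverse, so one global scale and one local scale no longer suffice.

We handle both with one geometric quantity, the *ambiguity radius*. Sections 2 and 3 show that it determines the sample complexity. Section 4 computes its asymptotics and classifies them, and Section 5 gives applications.

### 1.1 The weak-signal model

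Let $\Theta\subset\mathbb R^m$ be compact. We observe $n$ i.i.d. samples from $P_{\theta,\beta}$, the law obtained by integrating out the latent variable. At $\beta=0$ it equals a null law $P_0$ that does not depend on $\theta$. We write

$$L_{\theta,\beta}=\frac{dP_{\theta,\beta}}{dP_0}=1+\beta\Phi_1(\theta)+\beta^2\Phi_2(\theta)+\cdots$$

and, following [1], call the $\Phi_\ell$ *likelihood moments*. A compact group $G\subset O(m)$ preserves $\Theta$ and satisfies $L_{g\theta,\beta}=L_{\theta,\beta}$. The loss is the Euclidean orbit distance $d(\theta,\theta')=\min_{g\in G}|\theta-g\theta'|$.

Fix a compact class $K\subseteq\Theta$, which may be all of $\Theta$. The *sample complexity* $n^\star(\varepsilon,\delta;\beta)$ is the least $n$ such that

$$\inf_{\widehat\theta}\ \sup_{\theta\in K}P_{\theta,\beta}^{\otimes n}\big(d(\widehat\theta,\theta)>\varepsilon\big)\le\delta,$$

where estimators take values in $\Theta$. Data are needed only when $\varepsilon<\varepsilon_K:=\min_{a\in\Theta}\max_{\theta\in K}d(a,\theta)$.

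### 1.2 Main results

Call a subset of $K$ *$\varepsilon$-ambiguous* if no point of $\Theta$ is within $\varepsilon$ of all its elements. Let $R(\varepsilon,\beta)$ be the infimum of the radii of balls in $L^2(P_0)$ that contain the likelihood ratios of an $\varepsilon$-ambiguous set.

**Theorem 1.1** (Informal main theorem: exact sample complexity; see Theorems 2.4, 3.1 and 3.2). *As $\beta,\delta\to0$, and up to an arbitrarily small relative change in $\varepsilon$,*

$$n^\star(\varepsilon,\delta;\beta)=(2+o(1))\,\frac{\log(1/\delta)}{R(\varepsilon,\beta)^2}.$$

*No genericity, hard-pair or independence assumption is needed. The method of moments and, in analytic models, maximum likelihood attain this order without knowing $\varepsilon$ or $\delta$.*

To compute the rate, consider pairs $\theta(\beta),\theta'(\beta)\in K$ that move with $\beta$ and stay at distance $\gtrsim\beta^\kappa$. Let $\rho(\kappa)$ be the supremum of the orders in $\beta$ to which their likelihood ratios agree. We call $\rho$ the *profile* of the model.

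**Theorem 1.2** (Informal main theorem: phases and their classification; see Theorems 4.2 and 4.4). *For analytic models the following hold.*

1. *(Phases.) The profile has finitely many pieces $a_i+b_i\kappa$ with rational coefficients and breakpoints $\kappa_i$, possibly followed by the value $\infty$. When $\beta,\delta\to0$ and $\beta^{\kappa_{i+1}}\ll\varepsilon\ll\beta^{\kappa_i}$,*
$$n^\star(\varepsilon,\delta;\beta)\sim C_i\,\beta^{-2a_i}\varepsilon^{-2b_i}\log(1/\delta).$$
2. *(Fixed accuracy.) For each small fixed $\varepsilon$, $n^\star\sim C(\varepsilon)\beta^{-2\rho(0)}\log(1/\delta)$ if $\rho(0)<\infty$.*
3. *(Classification.) The possible profiles are described by an explicit necessary and sufficient condition. In particular, the possible finite values of $\rho(0)$ are exactly $1$ and the rational numbers $\ge2$.*

The law (1.1) corresponds to the profile $\max\{r_{\rm glob},r_{\rm loc}+\kappa\}$. Joint analyticity in $(\theta,\beta)$ is not assumed in [1], although it holds in the standard examples (Section 5.1). If the likelihood moments are only assumed polynomial, as in [1], the phase law still holds down to every polynomial accuracy at which $\rho$ is finite (Remark 4.3).

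### 1.3 Motivating examples

**Cancellation in a classical model.** Let $Y\mid Z\sim\mathcal N(\beta\mu Z,1+\beta v)$, where $Z$ is a random sign and $(\mu,v)\in[1,2]\times[-1,1]$. In Hermite polynomials, $\Phi_1=vH_2/2$ and $\Phi_2=\mu^2H_2/2+v^2H_4/8$. Thus $r_{\rm glob}=r_{\rm loc}=2$. However, the parameters $(1,3\beta)$ and $(2,0)$ give equal variances, and their likelihood ratios first differ at order $\beta^4$. Recovery needs at least order $\beta^{-8}$ samples, rather than $\beta^{-4}$. Such cancellations are familiar for mixtures with unknown variances [14].

**A fractional exponent.** For $Y\sim\mathcal N(f_\beta(\theta),I)$ with $f_\beta$ bounded, the $L^2$ distance between likelihood ratios is comparable to the distance between means. Take $\theta=(t,x)\in[0,1]\times\{\pm1\}$ and $f_\beta=\beta\,(t,\ x(t^2-\beta),\ xt^3)$. Parameters with opposite signs are separated at order at least $\beta^{5/2}$, and this order is attained at $t=\sqrt\beta$. The fixed-accuracy sample complexity has order $\beta^{-5}$.

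**A jump.** Take $\theta\in[-1,1]$ and $f_\beta=(\beta\theta^3-\beta^3\theta,\ \beta^6\theta)$. Two distinct parameters have the same first coordinate when $\theta^2+\theta\theta'+\theta'^2=\beta^2$. This can happen at distance $d$ exactly when $d\le2\beta$. Hence $\rho(\kappa)=1+3\kappa$ for $\kappa<1$, and $\rho(\kappa)=6+\kappa$ for $\kappa\ge1$. Improving the accuracy by a constant factor near $\varepsilon\asymp\beta$ raises the sample complexity from $\beta^{-8}$ to $\beta^{-14}$.

### 1.4 Related work

The closest work is [1], whose framework we adopt. The companion paper [5] studies the efficiency of moment estimators in regular Gaussian models, taking $n\to\infty$ before $\beta\to0$. The multi-reference alignment rates in [4, 6] assume lower bounds on the nonzero Fourier coefficients.

Describing estimation through a modulus of continuity goes back to Donoho and Liu [7]. Our sharp bound follows the pattern of large-deviation minimax theory, as developed by Puhalskii and Spokoiny [8]: a change of measure gives the lower bound, and the center of a confidence set gives the upper bound. Here the argument must be uniform in $\beta$, $\varepsilon$ and $\delta$, including scales far below the remainder of any fixed expansion.

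Belkin and Sinha [9] combined the Hilbert basis theorem with quantifier elimination to obtain polynomial sample bounds for a fixed polynomial family. Our use of Noetherianity and definability descends from their argument and is related to Watanabe's treatment of analytic models [10]. Singular estimation rates are studied in [11, 12, 13], and local bracketing for mixtures in [21]. That Łojasiewicz exponents are rational and attained along arcs is classical [15]. Our two-parameter analysis rests on the preparation theorem of Parusiński and Lion–Rolin [17, 18].

### 1.5 Notation

We write $\|\cdot\|_p$ for the norm of $L^p(P_0)$, with $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for Euclidean norms. Integrals are with respect to $P_0$. For a map $F$ on $K$, put $\Delta F=F(\theta)-F(\theta')$. The Hellinger distance is $h(L,L')=\|\sqrt L-\sqrt{L'}\|$. Unless indicated, constants do not depend on $\varepsilon,\beta,\delta$ or $n$. We use $\beta^\infty=0$ and $1/0=\infty$.

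## 2 Information-theoretic characterization by the ambiguity radius

### 2.1 Regularity of the expansion

The following assumption is in force throughout. It follows from [1, Assumptions 2.3 and 3.1].

**Assumption 2.1** (Finite-dimensional expansion). Each space $\mathcal H_\ell=\operatorname{span}\{\Phi_\ell(\theta):\theta\in\Theta\}$ is finite dimensional. For every finite $p$, each $\Phi_\ell$ is bounded in $L^p$, and for every $k\ge0$,

$$\sup_{\theta\in\Theta}\Big\|L_{\theta,\beta}-1-\sum_{\ell=1}^k\beta^\ell\Phi_\ell(\theta)\Big\|_p=O(\beta^{k+1}).$$

**Definition 2.2** (Analytic model). The model is *analytic* if, in addition:

1. $\Theta$ and $K$ are semi-algebraic, and $K$ meets infinitely many orbits.
2. For every finite $p$, the map $(\theta,\beta)\mapsto L_{\theta,\beta}$ extends to a real-analytic $L^p$-valued map near $\Theta\times\{0\}$.
3. For some $p_0>2$, the norms $\|1/L_{\theta,\beta}\|_{p_0}$ are bounded uniformly over $\theta$ and small $\beta$.

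The third condition follows from [1, Assumption 2.4].

### 2.2 Matching minimax bounds

**Definition 2.3** (Ambiguity radius). For a map $F$ from $K$ to a Hilbert space, let

$$R_F(\varepsilon)=\inf\big\{\nu:\ \text{for some }z,\ \{\theta\in K:\|F(\theta)-z\|\le\nu\}\text{ is }\varepsilon\text{-ambiguous}\big\}.$$

We write $R(\varepsilon,\beta)$ when $F(\theta)=L_{\theta,\beta}$.

The radius is nondecreasing in $\varepsilon$. Taking $z=1$ shows that $R(\varepsilon,\beta)\le C\beta$ for $\varepsilon<\varepsilon_K$. An $\varepsilon$-ambiguous set contains two points at distance greater than $\varepsilon$, and any two points at distance greater than $2\varepsilon$ form such a set. Therefore

$$\inf_{d(\theta,\theta')>\varepsilon}\|\Delta F\|\ \le\ 2R_F(\varepsilon)\ \le\ \inf_{d(\theta,\theta')>2\varepsilon}\|\Delta F\|.\tag{2.1}$$

Pairs alone do not determine $R$, since three points can be ambiguous when no two of them are.

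A *cutoff* is a number $A\in[1,\infty)$. For analytic models we also allow $A=\infty$. Put $R_A=\max\{R,\beta^A\}$, so that $R_\infty=R$. The next theorem is proved in Appendices B and C.

**Theorem 2.4** (Sharp minimax bounds). *Fix a cutoff $A$ and $\eta\in(0,1)$. There are $c,C_\eta,\beta_\eta>0$ such that, for all $\beta\le\beta_\eta$, $\varepsilon<\varepsilon_K$ and $\delta\le1/4$,*

$$n^\star(\varepsilon,\delta;\beta)\ge\frac{(2-\eta)\log(1/\delta)-C_\eta}{R_A((1+\eta)\varepsilon,\beta)^2},\qquad n^\star(\varepsilon,\delta;\beta)\ge\frac{c\log(1/\delta)}{R_A(2\varepsilon,\beta)^2}.\tag{2.2}$$

*The first bound is asserted when its numerator is positive. If $R(\varepsilon,\beta)\ge\beta^A$, then also*

$$n^\star(\varepsilon,\delta;\beta)\le\frac{(2+\eta)\log(1/\delta)+C_\eta}{R(\varepsilon,\beta)^2}.\tag{2.3}$$

Take $A>r$ and use (2.1). It follows that the rate $\beta^{-2r}$ is attainable at every fixed accuracy if and only if $\inf_{d>\varepsilon}\|\Delta L\|\gtrsim\beta^r$ for every fixed $\varepsilon$. Thus the necessary condition of [1, Theorem 2.9] is also sufficient, for every $r\ge1$ and under Assumption 2.1 alone.

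## 3 Adaptive recovery via moments and maximum likelihood

The estimator behind (2.3) is tuned to $\varepsilon$. We next show that two standard estimators attain the optimal order without such tuning.

Let $q$ be the vector formed by an orthonormal basis of $\mathcal H_1+\dots+\mathcal H_k$. For a constant $T$, set

$$\psi=q\,\mathbf 1\{|q|\le T\},\qquad\Gamma(\theta)=\mathbb E_{\theta,\beta}\,\psi(Y),\qquad\widehat\Gamma=\frac1n\sum_{i=1}^n\psi(Y_i).\tag{3.1}$$

Let $\widehat\theta_{\rm MoM}$ minimize $|\widehat\Gamma-\Gamma(\theta)|$ over $K$, up to an additive error $1/n$.

**Theorem 3.1** (Method of moments). *Fix a cutoff $A$. There are $k,T,c,C$ such that, for all small $\beta$, all $n$, and all $\varepsilon$ with $R(\varepsilon,\beta)\ge\beta^A$, the estimator $\widehat\theta=\widehat\theta_{\rm MoM}$ satisfies*

$$\sup_{\theta\in K}P_{\theta,\beta}^{\otimes n}\big(d(\widehat\theta,\theta)>2\varepsilon\big)\le C\exp\{-cnR(\varepsilon,\beta)^2\}.\tag{3.2}$$

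**Theorem 3.2** (Maximum likelihood). *Suppose the model is analytic and $\theta\mapsto L_{\theta,\beta}(y)$ is continuous for every $y$. Then every measurable maximizer of the likelihood over $K$ satisfies (3.2), for all small $\beta$ and all $n$ and $\varepsilon$.*

Both results are proved in Appendix C. The order $k$ may have to exceed $r_{\rm glob}$, as in the first example of Section 1.3.

## 4 Phase structure under analytic likelihood geometry

### 4.1 Identifiability along arcs

For a function $f(\beta)\asymp\beta^a$ as $\beta\to0$, write $\operatorname{ord}f=a$. Set $\operatorname{ord}0=\infty$.

**Definition 4.1** (Arcs and profile). An *arc* $\gamma$ is a pair $\theta(\beta),\theta'(\beta)\in K$ given by convergent power series in $\beta^{1/j}$ for some integer $j\ge1$. Define

$$s(\gamma)=\operatorname{ord}d(\theta(\beta),\theta'(\beta)),\qquad r(\gamma)=\operatorname{ord}\Big\|\sum_{\ell\ge1}\beta^\ell\big[\Phi_\ell(\theta(\beta))-\Phi_\ell(\theta'(\beta))\big]\Big\|.$$

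The *profile* is

$$\rho(\kappa)=\sup\{r(\gamma):s(\gamma)\le\kappa\},\qquad\kappa\ge0.\tag{4.1}$$

For a constant arc, $r(\gamma)$ is the first mismatching order used in [1].

Call a nondecreasing function $[0,\infty)\to[1,\infty]$ *piecewise rational* if it has the following form. There are rationals $0=\kappa_0<\dots<\kappa_J$, with $\kappa_{J+1}=\infty$, and the function equals $a_i+b_i\kappa$ on $[\kappa_i,\kappa_{i+1})$ for some $a_i,b_i\in\mathbb Q$. The last piece may instead be identically $\infty$. Jumps are allowed.

For $0<\varepsilon\le1$, set

$$N(\varepsilon,\beta)=\beta^{-2\rho(\log\varepsilon/\log\beta)}.$$

On the $i$-th piece this equals $\beta^{-2a_i}\varepsilon^{-2b_i}$.

### 4.2 The phase theorem

**Theorem 4.2** (Phase structure). *In an analytic model, $\rho$ is piecewise rational, and the supremum in (4.1) is attained for rational $\kappa$. The breakpoints can be chosen so that the following hold.*

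1. *(Fixed accuracy.) Finitely many points divide $(0,\varepsilon_K)$ into open intervals. On each interval, either $n^\star=\infty$ for all small $\beta$ and $\delta$, or*
$$n^\star(\varepsilon,\delta;\beta)\sim C(\varepsilon)\,\beta^{-2r}\log(1/\delta)\qquad(\beta,\delta\to0).$$
*Here $r$ is rational and constant on the interval, and $C(\varepsilon)$ is positive and continuous. On the leftmost interval $r=\rho(0)$, where $r=\infty$ denotes the first alternative.*

2. *(Shrinking accuracy.) Let $\beta,\delta\to0$ with $\varepsilon/\beta^{\kappa_i}\to0$ and $\beta^{\kappa_{i+1}}/\varepsilon\to0$. If the $i$-th piece is finite, there is $C_i\in(0,\infty)$ such that*
$$n^\star(\varepsilon,\delta;\beta)\sim C_i\,\beta^{-2a_i}\varepsilon^{-2b_i}\log(1/\delta).$$
*If the piece is infinite, then eventually $n^\star=\infty$.*

3. *(Uniform law.) For all small $\varepsilon,\beta$ and all $\delta\le1/4$,*
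$$C^{-1}N(C\varepsilon,\beta)\le\frac{n^\star(\varepsilon,\delta;\beta)}{\log(1/\delta)}\le C\,N(\varepsilon/C,\beta).$$
*If $\rho$ is finite and continuous, then $n^\star\asymp N(\varepsilon,\beta)\log(1/\delta)$.*

The proof is in Appendix D. In parts 1 and 2, no relation between $\beta$ and $\delta$ is required.

**Remark 4.3** (Polynomial likelihood moments). Keep condition 1 of Definition 2.2, and replace conditions 2 and 3 by the assumption that each $\Phi_\ell$ is polynomial. Read the series defining $r(\gamma)$ formally. If $\rho(\bar\kappa)<\infty$, then Theorem 4.2 holds for $\kappa\le\bar\kappa$ and $\varepsilon\ge\beta^{\bar\kappa}$. This is also proved in Appendix D.

### 4.3 Which laws occur

The next theorem, proved in Appendix E, shows that Theorem 4.2 has only one additional constraint, which comes from the first likelihood moment.

**Theorem 4.4** (Classification). *A function $\rho$ is the profile of an analytic model if and only if it is piecewise rational, $\rho(0)\notin(1,2)$, and there is $\kappa_*\in\mathbb Q_{\ge0}\cup\{\infty\}$ such that*

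$$\rho(\kappa)=\max\{\rho(0),\ 1+\kappa+\kappa/\kappa_*\}\quad(\kappa<\kappa_*),\qquad\rho(\kappa)\ge2+\kappa\quad(\kappa\ge\kappa_*).\tag{4.2}$$

*Moreover, every such function is the profile of the single model*

$$Y\sim\mathcal N\big(\beta\,(\theta_1,\ \theta_2,\ \theta_3,\ \theta_4-\beta\theta_5),\ I_4\big),\qquad\Theta=[-1,1]^5,\quad G=\{I\},\tag{4.3}$$

*on a suitable compact semi-algebraic class $K$.*

In (4.3), the first two likelihood moments determine every $\theta$, with a Lipschitz inverse. Hence the orders $r_{\rm glob}=r_{\rm loc}=2$ impose no constraint on the sample-complexity exponents beyond those that hold in all models.

## 5 Applications to linear perturbation models

The proofs for this section are in Appendix F.

### 5.1 Additive noise and exponential families

In the linear perturbation models of [1, Section 5], the conditional density is $p_{m_0+\beta a(Z;\theta)}$. Suppose the polynomials $a(z;\cdot)$ have uniformly bounded degrees and coefficients. Suppose also that $m\mapsto p_m/p_{m_0}$ is analytic near $m_0$ in each $L^p$, with reciprocals bounded in $L^{p_0}$. This covers regular exponential families, including Gaussian and Poisson observations.

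Averaging the complex-analytic extension over $Z$ gives condition 2 of Definition 2.2. Jensen's inequality gives condition 3. These models are therefore analytic for every $\Theta$ and $K$ satisfying condition 1.

For the additive-noise channels and classical exponential families treated there, [1, Lemma 5.5] shows that the spaces $\mathcal H_\ell$ are linearly independent. This rules out jumps, even on classes that contain non-generic parameters.

**Proposition 5.1** (Independent orders). *Suppose the model is analytic, the spaces $\mathcal H_\ell$ are linearly independent, and the likelihood moments separate the orbits in $K$. Then*

$$r(\gamma)=\min_{\ell\ge1}\big\{\ell+\operatorname{ord}\|\Delta\Phi_\ell\|\big\}.\tag{5.1}$$

*The profile is finite and continuous, and $\rho(0)$ is the largest first mismatching order of two inequivalent points of $K$.*

### 5.2 Mean-squared error

The discussion in [1] asks for a theory under mean-squared error. Let $n_{\rm MSE}(\varepsilon;\beta)$ be the least $n$ for which some estimator satisfies $\sup_K\mathbb E\,d(\widehat\theta,\theta)^2\le\varepsilon^2$.

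**Corollary 5.2** (Mean-squared error). *If an analytic model has a finite continuous profile, then for small $\varepsilon$ and $\beta$,*

$$n_{\rm MSE}(\varepsilon;\beta)\asymp\sup_{\varepsilon\le t\le1}N(t,\beta)\log(et/\varepsilon).$$

*For the profile of (1.1), this has order $\beta^{-2r_{\rm glob}}\log(1/\varepsilon)+\beta^{-2r_{\rm loc}}\varepsilon^{-2}$.*

### 5.3 Worst-case orbit recovery

Let $Y=\beta g\theta+\xi$, where $g$ is Haar distributed on $G$ and $\xi$ is standard Gaussian. Let $D$ be the least degree such that the invariant polynomials of degree at most $D$ separate all orbits.

**Theorem 5.3** (Abelian groups). *Let $G$ be nontrivial, compact and abelian, and let $K=\Theta$ be the unit ball. Then $\rho(\kappa)=D(1+\kappa)$. Hence, for small $\varepsilon,\beta$ and all $\delta\le1/4$,*

$$n^\star(\varepsilon,\delta;\beta)\asymp(\beta\varepsilon)^{-2D}\log(1/\delta).$$

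For continuous multi-reference alignment with bandwidth $B\ge2$, one has $D=2B-1$. The rate in [4] assumes that nonzero Fourier coefficients are bounded away from zero, and it corresponds to $\beta^{-(4B-2)}\varepsilon^{-2}$. On the full ball, the power of $\varepsilon^{-1}$ rises from $2$ to $4B-2$.

## 6 Discussion and outlook

**A recipe for new models.** One first checks analyticity and then maximizes the order of cancellation along arcs. Any single arc certifies a lower bound, and the best arcs give the true exponent. The leading constant is read from the ambiguity radius.

**Open directions.** Our leading constants concern $\delta\to0$; for fixed $\delta$ we obtain only the order. The dimension is fixed, and we give no explicit bound on the moment order $k$ or on the computational cost. We also do not know whether Theorem 5.3 extends to all nonabelian groups.

---

# Appendix

**Appendix organization.** Appendix A reduces the likelihood geometry to finite dimension. Appendices B and C prove the statistical bounds. Appendices D and E prove the phase theorem and the classification. Appendix F treats the applications.

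## A Finite-dimensional reduction

We use Frisch's theorem [16]: the ring of real-analytic germs along a compact semi-algebraic set $X$ is Noetherian. So is its quotient $\mathcal O(X)$, the ring of restrictions of these germs to $X$. Every element of $\mathcal O(X)$ is bounded.

**Lemma A.1** (Finite determinacy). *Fix $p\ge2$ and a cutoff $A$. For all large $k$, the orthogonal projection $\Pi$ onto $\mathcal H_1+\dots+\mathcal H_k$ satisfies*

$$\|(I-\Pi)\Delta L\|_p\le C\beta\big(\|\Delta L\|+\beta^A\big),\qquad\|\Delta L\|_p\le C\big(\|\Delta L\|+\beta^A\big),$$

*uniformly over $\theta,\theta'\in K$ and small $\beta$.*

*Proof.* The projection has finite rank and is bounded from $L^2$ to $L^p$. Thus the first inequality implies the second. If $A<\infty$, the first follows from Assumption 2.1 with $k\ge A$.

Let $A=\infty$ and $X=K\times K\times[0,\beta_0]$. Let $\mathcal J\subset\mathcal O(X)$ be the ideal generated by the functions $\lambda(\Delta L)$, for $\lambda\in(L^p)^*$. Every $f\in\mathcal J$ satisfies $|f|\le C_f\|\Delta L\|_p$ on $X$. By the Artin–Rees lemma, $\mathcal J\cap(\beta^{k+1})\subseteq\beta\mathcal J$ for all large $k$.

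For each $\lambda$, the function $f=\lambda((I-\Pi)\Delta L)$ belongs to $\mathcal J$. Since $I-\Pi$ annihilates the first $k$ Taylor coefficients on $X$, we also have $f\in(\beta^{k+1})$. Hence $|f|\le C_\lambda\beta\|\Delta L\|_p$.

Apply the uniform boundedness principle to the vectors $(I-\Pi)\Delta L/(\beta\|\Delta L\|_p)$, over points where the denominator is nonzero. It gives

$$\|(I-\Pi)\Delta L\|_p\le C\beta\|\Delta L\|_p.$$

For small $\beta$, this implies $\|\Delta L\|_p\le2\|\Pi\Delta L\|_p\le C\|\Delta L\|$. Substituting back proves the claim. ∎

**Lemma A.2** (Stability of the radius). *If $\|\Delta F-\Delta F'\|\le\tau\|\Delta F'\|+e$ on $K\times K$, then $R_F\le(1+2\tau)R_{F'}+e$.*

*Proof.* Suppose $F'$ maps an ambiguous set $S$ into the ball with center $z$ and radius $\nu$. Fix $\theta_0\in S$. Every point of $F(S)$ is within $\nu+2\tau\nu+e$ of $z+F(\theta_0)-F'(\theta_0)$. ∎

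## B Lower bounds in Theorem 2.4

### B.1 A central distribution

Let $L_1,\dots,L_M$ be likelihood ratios of points of $K$. Suppose they lie in a ball of radius $\nu$, where $\beta^A<\nu\le C\beta$. Project the center onto their convex hull. This gives a probability density $f$ with $\|L_i-f\|\le\nu$ for all $i$.

If $A=\infty$, put $W=\{f>0\}$. If $A<\infty$, put $W=\{f\ge1/2\}$ and $p_0=3$. In both cases,

$$\|\mathbf 1_W/f\|_{p_0}\le C,\qquad P_0(W^c)\le C\nu^4.$$

In the first case, this follows from Definition 2.2 and Jensen's inequality. In the second, it follows from Markov's inequality and $\|f-1\|_{4A}=O(\beta)$.

Take $p=3p_0/(p_0-2)$. Lemma A.1 and convexity give $\|L_i-f\|_p\le C\nu$, and we have $\|f-1\|_p\le C\beta$. Put $u_i=(L_i-f)/f$ on $W$. By Hölder's inequality,

$$\begin{aligned}
\int_Wf|u_i|^3&\le\|L_i-f\|_p^3\,\|\mathbf 1_W/f\|_{p_0}^2\le C\nu^3,\\
\int_Wfu_i^2&\le\nu^2+\|L_i-f\|_p^2\,\|f-1\|_p\,\|\mathbf 1_W/f\|_{p_0}\le(1+C\beta)\nu^2,\\
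\int_{W^c}(f+L_i)&\le P_0(W^c)+\nu P_0(W^c)^{1/2}\le C\nu^3.
\end{aligned}\tag{B.1}$$

Let $B=\{y\in W:\max_i|u_i(y)|\le1/2\}$. On $W\setminus B$ we have $f+L_i\le20f\sum_j|u_j|^3$. Consequently,

$$Z:=\int_Bf=1-O(M\nu^3),\qquad\int_Bfu_i=O(M\nu^3).$$

Let $Q$ have density $f\mathbf 1_B/Z$, and let $P_i$ have density $L_i$. For $\alpha\in(0,1]$, expand $(1+u)^{-\alpha}$ on $|u|\le1/2$. If $M$ is bounded and $\beta$ is small, (B.1) gives

$$\mathbb E_Q\Big[\Big(\frac{dQ}{dP_i}\Big)^{\alpha}\Big]=Z^{-1-\alpha}\int_Bf(1+u_i)^{-\alpha}\le1+\Big(\frac{\alpha(1+\alpha)}2+C_M\beta\Big)\nu^2.\tag{B.2}$$

### B.2 The sharp bound

We may assume that $R((1+\eta)\varepsilon,\beta)$ is finite. Take $\nu$ slightly larger than $R_A((1+\eta)\varepsilon,\beta)$. There is a $(1+\eta)\varepsilon$-ambiguous set $S$ whose likelihood ratios lie in a ball of radius $\nu$.

The set $S$ contains an $\varepsilon$-ambiguous subset $\{\theta_1,\dots,\theta_M\}$ with $M\le(1+4/\eta)^m$. Indeed, if two points of $S$ are at distance greater than $2\varepsilon$, take those. Otherwise take a maximal $\eta\varepsilon$-separated subset. It is $\varepsilon$-ambiguous by the triangle inequality. Its points have representatives in one Euclidean ball of radius $2\varepsilon$, so a volume comparison bounds $M$.

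For any estimator, the events $E_i=\{d(\widehat\theta,\theta_i)>\varepsilon\}$ cover the sample space. Hence $Q^{\otimes n}(E_i)\ge1/M$ for some $i$. Hölder's inequality gives

$$\frac1M\le P_i^{\otimes n}(E_i)^{\alpha/(1+\alpha)}\Big(\mathbb E_Q\big[(dQ/dP_i)^\alpha\big]\Big)^{n/(1+\alpha)}.$$

If the minimax error is at most $\delta$, then (B.2) implies

$$\log\frac1\delta\le\frac{1+\alpha}\alpha\log M+n\nu^2\Big(\frac{1+\alpha}2+\frac{C_M\beta}\alpha\Big).$$

Choose $\alpha=\eta/4$. For small $\beta$, the last bracket is at most $1/(2-\eta)$. Letting $\nu$ decrease to $R_A((1+\eta)\varepsilon,\beta)$ proves the first bound in (2.2).

### B.3 The two-point bound

Take $\nu$ slightly larger than $R_A(2\varepsilon,\beta)$, which we may assume finite. There are two points at distance greater than $2\varepsilon$ whose likelihood ratios lie in a ball of radius $\nu$. By (B.1), $h(L_i,f)^2\le C\nu^2$. Hence $h^2:=h(L_1,L_2)^2\le C\nu^2$.

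If the minimax error is at most $\delta$, the total variation distance between the two product laws is at least $1-2\delta$. The standard comparison with Hellinger affinity yields

$$(1-h^2/2)^{2n}\le1-(1-2\delta)^2=4\delta(1-\delta).$$

For $\delta\le1/4$, this gives $n\nu^2\ge c\log(1/\delta)$. Letting $\nu$ decrease proves the second bound in (2.2). ∎

## C Upper bounds

### C.1 Bounded moment features

Write $R=R(\varepsilon,\beta)$, and assume $R\ge\beta^A$ and $0<R<\infty$. Fix $\tau\le1/40$. Take $k$ from Lemma A.1 with $p=2$, and identify the range of $\Pi$ with Euclidean space through $q$.

Choose $T$ so that $\int|q|^2\mathbf 1\{|q|>T\}\le\tau^2$. By Cauchy–Schwarz, $|\Delta\Gamma-\Pi\Delta L|\le\tau\|\Delta L\|$. For small $\beta$, Lemma A.1 therefore gives $\|\Delta L-\Delta\Gamma\|\le2\tau\|\Delta L\|+\tau\beta^A$. Rearranging,

$$\|\Delta L-\Delta\Gamma\|\le4\tau|\Delta\Gamma|+2\tau\beta^A.$$

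Lemma A.2 now implies

$$R_\Gamma(\varepsilon)\ge(1-10\tau)R.\tag{C.1}$$

For every unit vector $u$ and small $\beta$,

$$\mathbb E_{\theta,\beta}\langle u,\psi\rangle^2\le1+\big\||q|\big\|_4^2\,\|L_{\theta,\beta}-1\|\le1+\tau.$$

Apply Bernstein's inequality along a $\tau$-net of the unit sphere. Since $R\le C\beta$, for $0<x\le R$ and small $\beta$ we obtain

$$P_{\theta,\beta}^{\otimes n}\big(|\widehat\Gamma-\Gamma(\theta)|\ge x\big)\le C_\tau\exp\Big\{-\frac{n(1-\tau)^2x^2}{2+3\tau}\Big\}.\tag{C.2}$$

### C.2 Proof of (2.3)

Round $\widehat\Gamma$ to a point $z$ of a fixed countable grid, with $|z-\widehat\Gamma|\le\tau R$. By (C.1), the set

$$S_z=\{\theta\in K:|\Gamma(\theta)-z|\le(1-11\tau)R\}$$

is not $\varepsilon$-ambiguous. For each grid point $z$, fix $a_z\in\Theta$ within $\varepsilon$ of all elements of $S_z$, and output $a_z$.

This estimator is measurable. It succeeds whenever $|\widehat\Gamma-\Gamma(\theta)|<(1-12\tau)R$. By (C.2), its error probability is at most $C_\tau\exp\{-(1-O(\tau))nR^2/2\}$. Choosing $\tau$ small in terms of $\eta$ proves (2.3). ∎

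### C.3 Proof of Theorem 3.1

The bound is trivial if $nR^2<1$. If $R=\infty$, the error event is empty by (2.1). Otherwise take $\tau=1/40$.

Suppose $d(\widehat\theta,\theta)>2\varepsilon$. By (2.1), (C.1) and approximate minimality,

$$\tfrac32R\le|\Gamma(\widehat\theta)-\Gamma(\theta)|\le2|\widehat\Gamma-\Gamma(\theta)|+1/n.$$

For small $\beta$, we have $1/n\le R^2\le R/2$. Thus $|\widehat\Gamma-\Gamma(\theta)|\ge R/2$, and (C.2) applies. ∎

### C.4 Proof of Theorem 3.2

**Lemma C.1** (A common basis for likelihood differences). *In an analytic model, there are $\phi_j\in L^4$ with $\|\phi_j\|_4\le Cj^{-4}$ such that, for $\theta,\theta'\in K$ and small $\beta$,*

$$\Delta L=\sum_jc_j\phi_j\qquad\text{with}\qquad\sup_j|c_j|\le C\|\Delta L\|_1.$$

*Proof.* Write $x=(\theta,\theta',\beta)$, and cover $K\times K\times\{0\}$ by the interiors of finitely many small closed cubes. On each cube, a rescaled Taylor expansion gives $\Delta L=\sum_\alpha c_\alpha(x)\phi_\alpha$. Here $c_\alpha(x)=((x-x_0)/\varrho)^\alpha$ for some $\varrho>0$, with $|c_\alpha|\le2^{-|\alpha|}$ and $\|\phi_\alpha\|_4\le C2^{-|\alpha|}$.

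Define the bounded operator $\mathsf T:\ell^2\to L^4$ by $\mathsf Tc=\sum c_\alpha\phi_\alpha$. Let $\tilde c(x)$ be the projection of $c(x)$ onto $H=(\ker\mathsf T)^\perp$. Then $\Delta L=\mathsf T\tilde c$.

The analytic functions $\langle v,\tilde c(x)\rangle$, for $v\in H$, generate a finitely generated ideal on the cube. Let $v_1,\dots,v_J$ give generators. By uniform boundedness,

$$\|\tilde c(x)\|_{\ell^2}\le C\max_j|\langle v_j,\tilde c(x)\rangle|.$$

The functionals $c\mapsto\int f\,\mathsf Tc$, for $f\in L^\infty$, have common kernel $\ker\mathsf T$. They are therefore dense in $H$. Approximate each $v_j$ within $1/(2C)$ by one of them and absorb the error. This yields $\|\tilde c\|_{\ell^2}\le C'\|\Delta L\|_1$.

Finally, list the functions $\phi_\alpha$ from all cubes in order of degree. Their norms decay faster than any power of their position in the list. ∎

We use the following form of [20, Theorem 7.4]. Let $L^\star$ be the true density. Let $H(v,t)$ be the $L^2$ bracketing entropy, at width $v$, of the functions $\sqrt{\bar L}$, where $\bar L=(L_{\theta,\beta}+L^\star)/2$ and $h(\bar L,L^\star)\le t$. Suppose $\int_0^t\sqrt{H(v,t)}\,dv\le C_0t$ for all $t$. Then the maximum likelihood estimator satisfies

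$$P\big(h(L_{\widehat\theta,\beta},L^\star)>t\big)\le Ce^{-cnt^2},\tag{C.3}$$

with constants depending only on $C_0$.

To verify the hypothesis, consider the class $\{\sum c_j\phi_j:|c_j|\le1\}$. Round the first $J$ coefficients to multiples of $J^{-3}$, and bound the remaining terms by $\sum_{j>J}|\phi_j|$. This gives at most $(3J^3)^J$ brackets of $L^4$-width $O(J^{-3})$. The bracketing entropy at width $v\le1$ is therefore $O(v^{-1/2})$.

If $h(\bar L,L^\star)\le t$, then $\|L_{\theta,\beta}-L^\star\|_1\le4t$. By Lemma C.1, $\bar L-L^\star$ lies in a multiple $Ct$ of this class. Lower brackets for $\bar L$ may be raised to $L^\star/2$. For any resulting bracket $[l,u]$,

$$\|\sqrt u-\sqrt l\|^2\le\int\frac{(u-l)^2}{2L^\star}\le C\|u-l\|_4^2.$$

Continuity in $\theta$ lets us pass to countable dense sets of parameters, so all brackets hold outside one null set. Hence $H(v,t)\le C(t/v)^{1/2}$ for $v\le t$, and (C.3) follows.

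Lemma C.1 also gives $\|\Delta L\|\le C\|\Delta L\|_1\le2Ch$. By (2.1), the event $d(\widehat\theta,\theta)>2\varepsilon$ thus forces $h\ge cR(\varepsilon,\beta)$. Now apply (C.3). ∎

## D Proof of Theorem 4.2

### D.1 Subanalytic preliminaries

"Definable" means globally subanalytic. Definable sets include semi-algebraic sets and graphs of analytic maps restricted to compact semi-algebraic sets. They are closed under first-order definitions and admit definable choice. A definable function of one variable has a convergent Puiseux expansion at $0^+$; see [19].

We also use the preparation theorem [17, 18] in two variables. Let $f$ be definable on $(0,\beta_0)\times(0,\varepsilon_K)$. After decreasing $\beta_0$, the graphs of finitely many continuous definable functions $\zeta_j(\beta)$ divide the domain into bands. On each band, either $f=0$ or

$$f(\beta,\varepsilon)=e_0(\beta)\,|\varepsilon-\vartheta(\beta)|^{t_0}\,U\big(\Psi(\beta,\varepsilon)\big).\tag{D.1}$$

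The map $\Psi$ is bounded and has finitely many components of the form $e_j(\beta)|\varepsilon-\vartheta(\beta)|^{t_j}$. The functions $e_j,\vartheta$ are definable, and the $t_j$ are rational. The function $U$ is analytic and nonvanishing near the closure of the image of $\Psi$.

Set $F_\beta(\theta)=\Pi L_{\theta,\beta}$, with $\Pi$ from Lemma A.1 for $A=\infty$ and $p=2$. Lemmas A.1 and A.2 give, uniformly,

$$\|\Delta L\|=(1+O(\beta))|\Delta F|,\qquad R=(1+O(\beta))R_F.\tag{D.2}$$

Compact linear groups are real algebraic, so $d$ is semi-algebraic. The condition on $\nu$ in Definition 2.3 reads

$$\exists z\ \ \forall a\in\Theta\ \ \exists\theta\in K:\quad|F_\beta(\theta)-z|\le\nu,\quad d(a,\theta)>\varepsilon.$$

Thus $R_F$ is definable in $(\beta,\varepsilon)$, and we may write it in the form (D.1).

### D.2 Monomial asymptotics

Take as initial breakpoints $0$ and the finite positive orders of all functions $\zeta_j$ and $|\vartheta|$. By *phase $i$* we mean the limit $\beta\to0$, $\varepsilon/\beta^{\kappa_i}\to0$, $\beta^{\kappa_{i+1}}/\varepsilon\to0$.

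In a phase, each of these functions is either $o(\varepsilon)$ or much larger than $\varepsilon$. So $(\beta,\varepsilon)$ eventually stays in one band, and $|\varepsilon-\vartheta|$ is asymptotic to either $\varepsilon$ or $|\vartheta|$. The prefactor in (D.1) and each nonzero component of $\Psi$ are therefore asymptotic to monomials $c\beta^a\varepsilon^b$ with rational exponents.

For each component with $b\ne0$, add $-a/b$ as a breakpoint if it lies in $(\kappa_i,\kappa_{i+1})$. In each refined phase, every component then has a limit, possibly infinite. Since $\Psi$ is bounded, the limits are finite. Hence $U(\Psi)$ has a nonzero limit. In phase $i$ we conclude that

$$R\sim c_i\beta^{a_i}\varepsilon^{b_i}\quad\text{with }c_i>0,\qquad\text{or}\qquad R=0\ \text{ eventually}.\tag{D.3}$$

By monotonicity, the phases with $R=0$ come last, and we merge them into one.

Consequently, there is $M>1$ such that, for $\beta\le1/M$, (D.3) holds within a factor of two on the *core*

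$$M\beta^{\kappa_{i+1}}\le\varepsilon\le\beta^{\kappa_i}/M.$$

The same statements hold for $R_F$.

### D.3 Identification of the profile

Let $\kappa\in[\kappa_i,\kappa_{i+1})$, and put $\sigma=a_i+b_i\kappa$, or $\sigma=\infty$ if $R=0$ in this phase. For any constant $c\in(0,1/M]$, the point $c\beta^\kappa$ lies in the core for small $\beta$. So $R_F(c\beta^\kappa)\asymp\beta^\sigma$.

If $s(\gamma)\le\kappa$, then $d>2c\beta^\kappa$ along $\gamma$ for a small enough $c$. By (2.1) and (D.2), $r(\gamma)\le\sigma$.

Conversely, let $\kappa$ be rational. By (2.1) and compactness, each small $\beta$ admits a pair with

$$d(\theta,\theta')\ge c\beta^\kappa,\qquad|\Delta F|\le2R_F(c\beta^\kappa).$$

Definable choice and Puiseux expansion produce an arc with $s(\gamma)\le\kappa$ and $r(\gamma)\ge\sigma$. Thus $\rho(\kappa)=\sigma$, and the supremum is attained. Monotonicity extends the equality to irrational $\kappa$. Also $\rho\ge1$, because $R\le C\beta$. Hence $\rho$ is piecewise rational.

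### D.4 The sample-complexity statements

**Shrinking accuracy.** If $\varepsilon$ tends to phase $i$, so does every fixed multiple of $\varepsilon$. Substitute (D.3) into Theorem 2.4 with $A=\infty$, and let $\eta\to0$. This proves part 2, with $C_i=2/c_i^2$.

**Uniform law.** On the cores, $R^{-2}\asymp N$. Every small $\varepsilon$ has a core point in $[\varepsilon/M^2,\varepsilon]$ and another in $[\varepsilon,M^2\varepsilon]$. Both $R^{-2}$ and $N$ are nonincreasing in $\varepsilon$. Therefore

$$cN(M^2\varepsilon,\beta)\le R(\varepsilon,\beta)^{-2}\le CN(\varepsilon/M^2,\beta).\tag{D.4}$$

Combine this with (2.3) and the second bound in (2.2). If $\rho$ is finite and continuous, it is Lipschitz, so $N(C\varepsilon,\beta)\asymp N(\varepsilon,\beta)$. This proves part 3.

**Fixed accuracy.** Remove from $(0,\varepsilon_K)$ the finite limits at $\beta=0$ of all the $\zeta_j$ and $\vartheta$. On each remaining interval, the band containing $(\beta,\varepsilon)$ is eventually the same for every $\varepsilon$.

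There, $|\varepsilon-\vartheta(\beta)|$ either converges to a positive continuous function of $\varepsilon$ or is asymptotic to the unbounded function $|\vartheta(\beta)|$. The bounded map $\Psi$ therefore converges to a continuous function of $\varepsilon$. By (D.1), either $R=0$ for small $\beta$, or $R\sim c(\varepsilon)\beta^r$ with $c$ positive and continuous and $r$ a rational constant.

Theorem 2.4 with $\eta\to0$ gives part 1, with $C(\varepsilon)=2/c(\varepsilon)^2$. Small fixed $\varepsilon$ lies in the first core, so $r=\rho(0)$ on the leftmost interval. ∎

### D.5 Proof of Remark 4.3

Choose an integer $A>\rho(\bar\kappa)$, and let $F_\beta=\sum_{\ell\le A}\beta^\ell\Phi_\ell$. This map is continuous and definable, so the preceding analysis applies to $R_F$ and to the profile $\rho_F$ defined with $F$.

The orders of an arc for $F$ and for the full series agree whenever either is less than $A+1$. Hence $\rho_F=\rho$ on $[0,\bar\kappa]$ and, by right-continuity of $\rho_F$, slightly beyond it.

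Lemma A.2 gives $|R-R_F|\le C\beta^{A+1}$. For $\varepsilon\gtrsim\beta^{\bar\kappa}$, (D.4) gives $R_F\gtrsim\beta^{\rho(\bar\kappa)}\gg\beta^A$. Thus $R\sim R_F$ in this range, and Theorem 2.4 applies with cutoff $A$. ∎

## E Proof of Theorem 4.4

### E.1 Necessity

Analytic maps are Lipschitz on compact sets. Together with $G$-invariance, this gives

$$\|\Delta\Phi_1\|\le Cd,\qquad\|\Delta L-\beta\Delta\Phi_1\|\le C\beta^2d.\tag{E.1}$$

If $\Phi_1$ separates the orbits in $K$, every arc with $s=0$ has $r=1$. So $\rho(0)=1$. Otherwise a constant arc gives $\rho(0)\ge2$.

Since $K$ meets infinitely many orbits, the compact semi-algebraic set $d(K\times K)$ accumulates at $0$. It therefore contains an interval $[0,e_0]$. On this interval define

$$\mu(e)=\min\{\|\Delta\Phi_1\|:d(\theta,\theta')=e\}.$$

The function $\mu$ is definable. Near zero, either $\mu(e)\asymp e^b$ for a rational $b\ge1$, or $\mu=0$, in which case we put $b=\infty$. Let $\kappa_*=1/(b-1)$.

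For rational $\kappa>0$, definable choice gives an arc with $d=\beta^\kappa$ and $\|\Delta\Phi_1\|=\mu(d)$. By (E.1),

$$\rho(\kappa)\ge\min\{1+b\kappa,\ 2+\kappa\}.$$

Right-continuity extends this to all $\kappa>0$, and gives $\rho(0)\ge2$ when $\kappa_*=0$.

On any arc with $0<s<\kappa_*$, we have $\beta^2d=o(\beta d^b)$. So (E.1) gives $r\le1+bs$. Arcs with $s=0$ have $r\le\rho(0)$. Since $b=1+1/\kappa_*$, these bounds prove (4.2).

### E.2 Reduction to mirror pairs

The model (4.3) is analytic, and $\|\Delta L\|$ is comparable to the distance between the means.

Let $E$ be a compact semi-algebraic subset of $\{(t,u,w):0\le t,u\le1,\ 0\le w\le tu\}$ that contains $E'=\{(1,u,0):0\le u\le1\}$. Let $K$ consist of the points

$$p_\pm(t,u,w)=(t,\ u,\ \pm w,\ \pm tu,\ \pm u),\qquad(t,u,w)\in E.$$

Their means are $\beta\,(t,\ u,\ \pm w,\ \pm(t-\beta)u)$.

For an arc $(t,u,w)$ in $E$, define its *scale* as $\operatorname{ord}u$ and its *value* as $1+\operatorname{ord}(w+|t-\beta|u)$. These are $s$ and $r$ for the mirror pair $p_\pm(t,u,w)$. We claim that the profile of $K$ is

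$$\rho_K(\kappa)=\sup\{\text{value of an arc in }E\text{ of scale at most }\kappa\}.\tag{E.2}$$

Mirror pairs give the inequality $\ge$. Arcs in $E'$ show that the right side is at least $1+\kappa$.

For the reverse inequality, consider any arc in $K$ with $s\le\kappa$. If the two signs agree, then $\|\Delta L\|\asymp\beta d$, so $r=1+s$. For opposite signs,

$$d\asymp|t-t'|+u+u',\qquad\|\Delta L\|\asymp\beta\big(|t-t'|+|u-u'|+w+w'+|t-\beta|u\big).$$

If $u=o(d)$, then $|t-t'|+|u-u'|\asymp d$, so $r\le1+s$. Otherwise $u\asymp d$, and $r$ is at most the value of $(t,u,w)$, an arc of scale $s$. This proves (E.2).

### E.3 Construction

Let $\rho$ satisfy the conditions of the theorem. Note that $\rho(\kappa)\ge1+\kappa$. If $\kappa_*$ is finite, include it among the breakpoints. Let $E$ be the union of $E'$ and the following sets.

- If $\rho(0)\ge2$, include $E''=\{(t,1,t^{\rho(0)-1}):0\le t\le1\}$.
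- For each piece with $\kappa_i\ge\kappa_*$, include the closure $E_i$ of
$$\{(t,\ u,\ t^{a_i-1}u^{b_i}):0<t<1,\ \ t^{\kappa_{i+1}}<u<t^{\kappa_i}\}.$$

When the relevant value of $\rho$ is infinite, the last coordinate is taken to be $0$. Writing $u=t^\kappa$, the condition $\rho(\kappa)\ge2+\kappa$ gives $w\le tu$ on $E_i$. All these sets are compact and semi-algebraic.

**Upper bound.** Every arc in $E$ eventually lies in one of these sets. We check that an arc of finite scale $s$ has value at most $\rho(s)$.

- In $E'$, the value is $1+s$.
- In $E''$, the scale is $0$. The value is at most $\rho(0)$ if $\operatorname{ord}t=1$, and at most $2\le\rho(0)$ otherwise.
- In $E_i$ with $\operatorname{ord}t=1$, we have $s\in[\kappa_i,\kappa_{i+1}]$. The value is at most $1+\operatorname{ord}w$, which equals $a_i+b_is\le\rho(s)$ on a finite piece. On an infinite piece there is nothing to prove.
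- In $E_i$ with $\operatorname{ord}t\ne1$, the value is at most $1+s+\min\{1,\operatorname{ord}t\}$. If $s\ge\kappa_*$, this is at most $2+s\le\rho(s)$. If $s<\kappa_*$, then $u\le t^{\kappa_*}$ gives $\operatorname{ord}t\le s/\kappa_*$, and (4.2) applies.

Thus $\rho_K\le\rho$.

**Lower bound.** If $\rho(0)\ge2$, the arc $t=\beta$ in $E''$ has value $\rho(0)$. Now let $s$ be rational.

- If $s\ge\kappa_*$, the arc $t=\beta$, $u=\beta^s$ in the appropriate $E_i$ has value $\rho(s)$.
- If $0<s<\kappa_*<\infty$, take $t=\beta^{s/\kappa_*}$ and $u=\beta^s$ in the set $E_i$ with $\kappa_i=\kappa_*$. Since $w+|t-\beta|u\le2tu$, its value is at least $1+s+s/\kappa_*$.
- If $\kappa_*=\infty$, the set $E'$ supplies the value $1+s$.

Hence $\rho_K=\rho$ on the rationals. Both functions are right-continuous, so they agree everywhere. ∎

## F Proofs for the applications

### F.1 Proof of Proposition 5.1

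By independence and equivalence of norms,

$$\Big\|\sum_{\ell\le k}\beta^\ell\Delta\Phi_\ell\Big\|\asymp\max_{\ell\le k}\beta^\ell\|\Delta\Phi_\ell\|$$

for each fixed $k$. The remainder is $O(\beta^{k+1})$. Taking $k$ large proves (5.1).

An arc with $s=0$ converges to two inequivalent points. If these first differ at order $\ell$, then (5.1) gives $r\le\ell$, with equality for the constant arc. Since the supremum defining $\rho(0)$ is attained, it is finite and has the stated value.

For rational $\lambda\in(0,1)$, replace an arc $\gamma(\beta)$ by $\gamma(\beta^\lambda)$. This multiplies $s$ and each $\operatorname{ord}\|\Delta\Phi_\ell\|$ by $\lambda$. By (5.1), $\rho(\lambda\kappa)\ge\lambda\rho(\kappa)$. The profile is finite near $0$, so it is finite everywhere. Letting $\lambda\to1$ gives left-continuity, and right-continuity follows from Theorem 4.2. ∎

### F.2 Proof of Corollary 5.2

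Let $\Lambda$ denote the supremum in the statement.

For the lower bound, Markov's inequality and Theorem 4.2 give

$$n_{\rm MSE}(\varepsilon;\beta)\ge n^\star(t,\varepsilon^2/t^2;\beta)\gtrsim N(t,\beta)\log(t/\varepsilon)$$

for $2\varepsilon\le t\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. Changing $t$ by a bounded factor changes $N$ by a bounded factor. Hence $n_{\rm MSE}\gtrsim\Lambda$.

For the upper bound, (3.2) and (D.4) give

$$P\big(d(\widehat\theta_{\rm MoM},\theta)>t\big)\le C\exp\{-cn/N(\min\{t,1\},\beta)\}.$$

For $\varepsilon/2\le t\le\operatorname{diam}K$, we have $N(\min\{t,1\},\beta)\log(2et/\varepsilon)\le C\Lambda$. If $n$ is a sufficiently large multiple of $\Lambda$, the probability is therefore at most $(\varepsilon/2t)^3$ for all $t\ge\varepsilon/2$. Integrating,

$$\mathbb E\,d^2\le\frac{\varepsilon^2}4+\int_{\varepsilon/2}^\infty2t\Big(\frac\varepsilon{2t}\Big)^3dt=\frac{3\varepsilon^2}4.\qquad∎$$

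### F.3 Proof of Theorem 5.3

In the Gaussian model, the spaces $\mathcal H_\ell$ are orthogonal. Moreover, $\|\Delta\Phi_\ell\|$ is comparable to the norm of $\Delta\mathbb E[(g\theta)^{\otimes\ell}]$, and the entries of this moment tensor span the homogeneous invariants of degree $\ell$. Proposition 5.1 therefore applies.

By minimality of $D$, two inequivalent points of the ball share all invariants of degree less than $D$. Multiplying both by $\beta^\kappa$ shows that $\rho(\kappa)\ge D(1+\kappa)$ for rational $\kappa$. By (5.1) and continuity, it remains to prove

$$d(x,y)^D\le C\max_{\ell\le D}\|\Phi_\ell(x)-\Phi_\ell(y)\|,\qquad|x|,|y|\le1.\tag{F.1}$$

Choose real or complex coordinates in which $g$ acts by $x_j\mapsto\chi_j(g)x_j$. The invariants are spanned by invariant monomials in the $x_j$ and $\bar x_j$. Let $\tau^D$ be the largest difference between the values at $x$ and $y$ of an invariant monomial of degree at most $D$. We show that $d(x,y)\le C\tau$. We may assume $0<\tau\le1$.

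Since $G$ is nontrivial, $D\ge2$. The invariants $|x_j|^2$ give $\big||x_j|-|y_j|\big|\le\tau$. Order the coordinates by decreasing $|x_j|$, and let $J$ be the number with $|x_j|\ge2\tau$. The remaining coordinates of both vectors are at most $3\tau$ in modulus, so we may assume $J\ge1$. For $j\le J$, let $\omega_j$ be the phase of $y_j/x_j$.

For $k\le J$, let $\mathbb T_k$ be the group of phases of the first $k$ coordinates, with a factor $\{\pm1\}$ for each real coordinate. Let $\pi_k=(\chi_1,\dots,\chi_k):G\to\mathbb T_k$.

The invariant monomials $\mu$ of degree at most $D$ in these coordinates are characters of $\mathbb T_k$. Their joint kernel is $\pi_k(G)$. This follows from the definition of $D$, applied to the vectors $(z,0)$ and $(1,\dots,1,0)$ with $z\in\mathbb T_k$. Since $|\mu(x)|\ge|x_k|^D$,

$$|\mu(\omega_1,\dots,\omega_k)-1|\le\frac{2|\mu(x)-\mu(y)|}{|\mu(x)|}\le2\Big(\frac\tau{|x_k|}\Big)^D\le\frac{2\tau}{|x_k|}.$$

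A homomorphism $\varphi$ of compact Lie groups embeds the quotient by its kernel. Therefore

$$\operatorname{dist}(g,\ker\varphi)\le C\operatorname{dist}(\varphi(g),1).\tag{F.2}$$

Applying (F.2) to the joint character map gives $g_k\in G$ with

$$|\pi_k(g_k)-(\omega_1,\dots,\omega_k)|\le C\tau/|x_k|.$$

It follows that $|\pi_k(g_kg_{k+1}^{-1})-1|\le C\tau/|x_{k+1}|$. Now apply (F.2) to $\pi_k$, successively for $k=J-1,\dots,1$. We can multiply $g_k$ by an element of $\ker\pi_k$ so that

$$\operatorname{dist}(g_k,g_{k+1})\le C\tau/|x_{k+1}|.$$

Summing gives $\operatorname{dist}(g_1,g_j)\le C\tau/|x_j|$. Hence $|\chi_j(g_1)x_j-y_j|\le C\tau$ for every $j$. There are finitely many orderings of the coordinates, so the constants are uniform. This proves (F.1). ∎

**The degree for bandwidth $B\ge2$.** Invariant monomials correspond to zero-sum sequences of frequencies in $[-B,B]$. We recall Lambert's bound for minimal sequences [22].

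A minimal sequence of length greater than two omits $B$ or $-B$; say it omits $-B$. Order it by appending a positive term when the partial sum is at most zero, and a negative term otherwise. The partial sums before the last are distinct and lie in $[2-B,B]$. So the length is at most $2B-1$, and $D\le2B-1$.

For signals supported on the frequencies $B-1$ and $B$, every invariant of smaller degree depends only on the two moduli. These do not separate the orbits. Thus $D=2B-1$.
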